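\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L^\dagger}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}

\title{Exact Regularization in Multi-Stage\\ Decentralized Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colleges and employers often make offers over several rounds without knowing who will accept. The main theorem of Dai and Jordan (2021) asserts that such an agent maximizes its total expected payoff by minimizing a loss that penalizes uncertain acceptance. The statement has two readings. If the stage losses are minimized jointly, we prove it in one paragraph, using only the finiteness of the market. If they are minimized one stage after another, which is how the theorem is used, we show that it is false: in a market with two arms, it fails in every state and for all regularization parameters. The stronger reading therefore has no proof. In its place we show that, when responses are independent and delay does not raise acceptance probabilities, sequential minimization with a small first-stage parameter is optimal up to an error of order $\sqrt q$, where $q$ is the quota. This order is sharp.
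\end{abstract}

\section{Introduction}

Many two-sided markets operate without a clearinghouse. A college admits some students, observes who enrolls, and then turns to its waiting list. Each round of offers affects the next, because an acceptance uses up a place and a student who is passed over may go elsewhere.

Dai and Jordan \cite{DJ} model this problem with \emph{agents} (colleges) that \emph{pull} \emph{arms} (students). They attach to each stage a \emph{variational loss}, which is the negative of the stage payoff plus a multiple of an uncertainty penalty. Their Theorem~1 says that for suitable multipliers, positive before the last stage and zero at the last, minimizing this loss maximizes the total expected payoff with high probability. The argument in \cite[Appendix B.1]{DJ} uses auxiliary over- and under-enrollment losses, Hoeffding's inequality, and two applications of Lagrangian duality. We know of no other argument for the theorem.

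We ask two questions. (i) How little is needed to prove the variational reduction? (ii) Does it allow the agent to optimize one stage at a time?

\paragraph{Our contributions}
First, we give an elementary proof of the reduction for joint minimization (Theorem~\ref{thm:exact}). Among finitely many strategies, the best payoff is separated from all lower ones by a positive gap, and a penalty smaller than the gap can only break ties. No duality, concentration inequality, or structural assumption on the market is needed. We also derive the greedy guarantee of \cite[Theorem 2]{DJ} from one inequality, in place of a five-step argument (Theorem~\ref{thm:greedy}).

Second, we answer (ii) in the negative. Section~3.1 of \cite{DJ} solves the variational problem sequentially, so this is the reading that gives their theorem its full strength. \emph{We do not prove that reading; we refute it} (Theorem~\ref{thm:false}). We then prove an approximate version (Theorem~\ref{thm:approx}). Its dependence on the quota is sharp, and its hypothesis on delay cannot be dropped (Propositions~\ref{prop:sqrt} and~\ref{prop:linear}).

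\paragraph{Related work}
We draw on three bodies of work. The first concerns decentralized admissions. The model, the loss, and the greedy strategy are those of \cite{DJ}, which builds on \cite{CK,DJ1}. The second is exact regularization. Mangasarian and Meyer \cite{MM} showed that solutions of a slightly perturbed linear program solve the original program, and Friedlander and Tseng \cite{FT} characterized this property for convex programs. Our proof of Theorem~\ref{thm:exact} applies the folklore finite case of this principle; we claim no novelty for the principle itself. The third concerns offers under a capacity constraint. Pricing a unit of capacity is the classical knapsack argument \cite{Da,Ev}. Comparing a policy with a deterministic relaxation, up to a square-root fluctuation, is standard in revenue management \cite{GvR}, and related bounds for recruitment appear in \cite{DLY,EM}. Our counterexample exploits a fact known from sequential hiring \cite{PGR}: a given set of candidates is best approached in decreasing order of value, which need not be the order of expected value. None of these results is invoked in our proofs.

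\section{Problem Formulation}

\paragraph{The market}
We fix one agent and the strategies of its opponents, and we drop the agent's index from the notation of \cite{DJ}. There are $n$ arms and $K$ stages, and the agent has quota $q\ge1$. Write $x^+=\max\{x,0\}$.

\paragraph{Participants' preferences}
Arm $j$ has a score $v_j\in[0,1]$, a fit $e_j\in[0,1]$, and utility $u_j=v_j+e_j$. Nature draws a state $s=(s_1,\dots,s_K)\in[0,1]^K$. Given the state and the past, arm $j$ accepts a pull at stage $k$ with probability $p_{kj}=\pi_k(s_k,v_j)$, where $\pi_k$ is continuous and strictly increasing in $s_k$. Put
\[
p_k(\cB)=\sum_{j\in\cB}p_{kj},\qquad
\delta_{kj}=\tfrac12\Big[\max_{s_k}\pi_k(s_k,v_j)-\min_{s_k}\pi_k(s_k,v_j)\Big].
\]
Since $u_j\le2$ and $\delta_{kj}\le1/2$, we have $0\le u_j\delta_{kj}\le1$.

\paragraph{Timeline of the matching}
At stage $k$ the agent observes the set $\cA_k$ of arms still in the market, where $\cA_1$ contains all arms. It pulls a set $\cB_k\subseteq\cA_k\setminus\bigcup_{l<k}\cB_l$, so no arm is pulled twice. An arm that accepts any agent leaves. Let $c_k$ be the number of arms that accepted our agent before stage $k$. A \emph{history} lists the available, pulled, and accepting sets so far, and a \emph{strategy} $\sigma$ assigns a feasible set to every history. There are finitely many histories and strategies. Under each strategy, the law of the play is assumed measurable in $s$.

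\paragraph{Agent's expected payoff}
Let $\gamma>\max_j u_j$ be the marginal penalty for exceeding the quota, and let $\eta=(\eta_1,\dots,\eta_K)\ge0$. At a given history, the stage payoff and the variational loss of \cite[Eqs.\ (2) and (4)]{DJ} are
\begin{align}
\cU_k[\cB]&=\sum_{j\in\cB}u_jp_{kj}-\gamma\big(c_k+p_k(\cB)-q\big)^+,\label{eq:U}\\
\cL_k[\cB]&=-\cU_k[\cB]+\eta_k\sum_{j\in\cB}u_j\delta_{kj}.\label{eq:L}
\end{align}
All expectations below are conditional on $s$. The total expected payoff is $J(\sigma)=\E_\sigma\sum_k\cU_k[\cB_k]$, and its optimal value is $\bar\cU=\max_\sigma J(\sigma)$.

\section{Optimality of the Variational Strategy}

Section~\ref{sec:var} gives the exact reduction and the greedy bound. Section~\ref{sec:seq} treats sequential minimization. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Variational formulation}\label{sec:var}

Theorem~1 of \cite{DJ} claims that there are $\eta_1,\dots,\eta_{K-1}>0$ and $\eta_K=0$ for which, with high probability, minimizing the losses \eqref{eq:L} maximizes the total expected payoff. The loss at one stage depends on the earlier choices, so ``minimizing'' can mean two things. A \emph{joint minimizer} is a strategy that minimizes $\E_\sigma\sum_k\cL_k[\cB_k]$. A \emph{sequential minimizer} is a strategy that, at every history, pulls a set minimizing the current loss $\cL_k$.

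\begin{theorem}\label{thm:exact}
For every $\alpha\in(0,1)$ there is a constant $t>0$, not depending on the realized state, such that with probability at least $1-\alpha$ the following hold for all $\eta\in[0,t]^K$:
\begin{itemize}
\item[(a)] every joint minimizer maximizes the total expected payoff $J$;
\item[(b)] at every stage $k$ and every history, every minimizer of $\cL_k$ maximizes $\cU_k$.
\end{itemize}
In particular, one may take $\eta_1=\dots=\eta_{K-1}=t$ and $\eta_K=0$.
\end{theorem}

Three comments are in order. First, the probability can be taken to be one if the state has finite support, or if $t$ may depend on the state. Second, the proof applies unchanged to any subclass of strategies, such as the non-adaptive ones. It also applies if the arms' realized availability and responses are treated as given data: one includes them in $s$. Third, $t$ depends on the market and may be very small, and $\eta=0$ is allowed. The existence of positive multipliers is thus not in itself evidence that penalizing uncertainty helps the agent.

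\paragraph{Greedy strategy}
Fix a state, a stage, and a history with remaining quota $Q=q-c_k>0$. As in \cite{DJ}, suppose that $p_{kj}>0$ and rank the feasible arms by $r_j=u_j(1-\eta_k\delta_{kj}/p_{kj})$. Define
\[
\lambda=\min\big\{y\ge0:\ p_k(\{j:r_j>y\})\le Q\big\},\qquad
\cB^-=\{j:r_j>\lambda\},\qquad \cB^+=\{j:r_j\ge\lambda\}.
\]
The greedy set $\widehat\cB$ is whichever of $\cB^-$ and $\cB^+$ has the smaller loss.

\begin{theorem}\label{thm:greedy}
The greedy set satisfies
\[
0\le\cL_k[\widehat\cB]-\min_{\cB}\cL_k[\cB]\le\lambda\big(Q-p_k(\cB^-)\big).
\]
The same holds for a continuum of arms of finite mass, with integrals in place of sums. The right side is then zero if the arms with $r_j=\lambda$ have measure zero.
\end{theorem}

The error term $\mathrm{UE}^\dagger$ of \cite[Theorem 2]{DJ} has $\min_{j\in\cB^-}r_j$ in place of $\lambda$, so our bound implies theirs. Their continuum argument assumes that some cutoff fills the quota exactly. When $\lambda>0$, our condition on ties guarantees this.

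\subsection{Sequential minimization}\label{sec:seq}

Theorem~\ref{thm:exact}(b) does not say that a sequential minimizer maximizes $J$. The following markets show that this can fail for small and large multipliers alike.

\paragraph{A family of markets}
For an integer $q\ge1$, the market $\cM_q$ has $K=2$ and $\gamma=3$. There are $q$ \emph{reach arms} with $(v,e)=(1,0)$ and $q$ \emph{safe arms} with $(v,e)=(0,4/5)$. Both stages have the same state $s\in[0,1]$, which may have any distribution, and
\[
\pi_1(s,v)=\pi_2(s,v)=\frac{8-4v+s}{10}.
\]
Thus every $\delta_{kj}$ equals $1/20$, and reach and safe arms accept with respective probabilities
\[
a=\frac{4+s}{10}\in[0.4,\,0.5],\qquad b=\frac{8+s}{10}\in[0.8,\,0.9].
\]
A single rival, also with quota $q$, pulls all the reach arms at stage~1 and exits. A reach arm finds both agents acceptable and prefers ours with probability $a$. A safe arm finds our agent acceptable with probability $b$. These preferences are independent given $s$. Every reach arm therefore leaves after stage~1, while a safe arm that has not been pulled remains.

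This market also meets the two further conditions that \cite{DJ} places on the agent's problem. The function $\pi_k$ lies in a reproducing kernel Hilbert space, namely that of the kernel $(1+ss')(1+vv')$. The \emph{hierarchical structure} of \cite[Appendix B.1]{DJ} requires the $j$th best available utility to fall from one stage to the next. It holds because stage~1 offers $q$ arms of utility $1$, whereas stage~2 offers at most $q$ arms, all of utility $4/5$.

\begin{theorem}\label{thm:false}
In the two-arm market $\cM_1$, for every state $s$ and every $\eta\ge0$, every sequential minimizer $\sigma$ satisfies $J(\sigma)<\bar\cU-1/10$.
\end{theorem}

Table~\ref{tab:example} shows the case $s=0$, with $R$ the reach arm and $S$ the safe arm. The agent should try $R$ and keep $S$ in reserve. But $S$ has both the larger immediate payoff and the smaller uncertainty penalty, so no multiplier makes $\{R\}$ a minimizer.

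\begin{table}[ht]
\centering
\caption{The four possible openings in $\cM_1$ at $s=0$.}\label{tab:example}
\begin{tabular}{ccc}
\toprule
$\cB_1$ & Loss $\cL_1[\cB_1]$ & Best total payoff with this opening\\
\midrule
$\emptyset$ & $0$ & $0.64$\\
$\{S\}$ & $0.04\,\eta_1-0.64$ & $0.64$\\
$\{R\}$ & $0.05\,\eta_1-0.40$ & $0.784$\\
$\{R,S\}$ & $0.09\,\eta_1-0.44$ & $-0.52$\\
\bottomrule
\end{tabular}
\end{table}

The example also locates a gap in \cite[Appendix B.1]{DJ}. That argument begins by replacing the total payoff with stage losses measured against an optimal plan. When the quota is not exceeded, the first-stage loss of a set is a factor $\rho>0$ times the amount by which its expected utility falls short of that of the optimal opening. In $\cM_1$ this loss is $0$ at the optimal opening $\{R\}$ and $\rho(a-4b/5)<0$ at $\{S\}$. The replacement therefore changes the solution.

\paragraph{An approximate reduction}
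Under two additional hypotheses, sequential minimization is close to optimal.

\begin{theorem}\label{thm:approx}
Fix a state in which $p_{kj}\le p_{1j}$ for all $k$ and $j$. Suppose that the arms pulled at each stage respond independently given the state and the history. Then for every $\eta\ge0$, every sequential minimizer $\sigma$ satisfies
\[
\bar\cU-J(\sigma)\le n\eta_1+3K\gamma\sqrt q .
\]
\end{theorem}

For instance, the explicit choice $\eta_1=\dots=\eta_{K-1}=1/n$ and $\eta_K=0$ loses at most $1+3K\gamma\sqrt q$. For fixed $K$ and $\gamma$, the loss per place tends to zero as $q$ grows.

\section{Strategic Behavior in Large Markets}

A sequential minimizer ignores two benefits of waiting, and each one sets a limit on Theorem~\ref{thm:approx}.

\paragraph{Keeping places in reserve}
An agent that leaves places open can adjust to the first round of responses. An agent that fills its quota in expectation at once bears the cost of their fluctuation.

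\begin{proposition}\label{prop:sqrt}
For all sufficiently large $q$, every state, and every $\eta\ge0$, every sequential minimizer $\sigma$ in $\cM_q$ satisfies $\bar\cU-J(\sigma)\ge\sqrt q/10$.
\end{proposition}

Since $\cM_q$ satisfies the hypotheses of Theorem~\ref{thm:approx}, the order $\sqrt q$ is sharp, even if $\eta$ is tuned to the true state. In particular, exact optimality does not return in large markets.

\paragraph{Waiting for arms to become receptive}
An arm may be more willing to accept a late offer than an early one. Let $\cM_q'$ be $\cM_q$ with $\pi_1$ divided by five. Thus a reach arm prefers our agent with probability $a/5$, and a safe arm accepts with probability $b/5$ at stage~1 and $b$ at stage~2.

\begin{proposition}\label{prop:linear}
For every state and every $\eta\ge0$, every sequential minimizer $\sigma$ in $\cM'_q$ satisfies $\bar\cU-J(\sigma)\ge2q/25-\sqrt q$. This holds even if $\bar\cU$ is replaced by the best payoff of a non-adaptive strategy.
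\end{proposition}

Hence the hypothesis $p_{kj}\le p_{1j}$ cannot be dropped from Theorem~\ref{thm:approx}, even under the hierarchical structure.

\section{Conclusion}

The variational reduction of \cite{DJ} holds for joint minimization because a small penalty on a finite set only breaks ties. It is false for sequential minimization, since the uncertainty penalty does not measure the value of keeping an arm or a place for later. With independent responses and no gain in acceptance from delay, the sequential statement holds up to an error of order $\sqrt q$, and this order is best possible.

These results concern optimality. They do not contradict the experiments in \cite{DJ}, where a positive multiplier improves on particular baselines. It would be useful to characterize the markets in which such an improvement occurs.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:exact}}

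\begin{proof}
In each state $s$, the numbers $J(\sigma)$ and $\cU_k[\cB]$, over all strategies, stages, histories, and feasible sets, form a finite set. Let $g(s)>0$ be the least distance between two distinct members, or $1$ if there is only one member. Since $\mathbb P(g>nt)\to1$ as $t\downarrow0$, we can fix $t>0$ with $\mathbb P(g>nt)\ge1-\alpha$. In both (a) and (b), the function being minimized is $-f+h$, where $f$ is the payoff and $h$ is the uncertainty penalty. We have $0\le h\le nt$, because each arm is pulled at most once and $u_j\delta_{kj}\le1$. If $x$ is a minimizer and $y$ is any alternative, then on the event $\{g>nt\}$,
\[
f(y)-f(x)\le h(y)-h(x)\le nt<g(s).
\]
By the definition of $g$, this forces $f(y)\le f(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:greedy}}

\begin{proof}
Since $r_j\le u_j<\gamma$, we have $0\le\lambda\le\gamma$, and so $\gamma x^+\ge\lambda x$ for all real $x$. For every feasible $\cB$,
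\[
-\cL_k[\cB]\le\lambda Q+\sum_{j\in\cB}(r_j-\lambda)p_{kj}
\le\lambda Q+\sum_{j\in\cB^-}(r_j-\lambda)p_{kj}
=-\cL_k[\cB^-]+\lambda\big(Q-p_k(\cB^-)\big),
\]
where the equality uses $p_k(\cB^-)\le Q$. The bounds follow because $\widehat\cB$ is feasible and $\cL_k[\widehat\cB]\le\cL_k[\cB^-]$. The same computation holds with integrals. If $\lambda=0$, the error term vanishes. If $\lambda>0$, minimality of $\lambda$ gives $p_k(\cB^+)\ge Q$, so $p_k(\cB^-)=Q$ when $\cB^+\setminus\cB^-$ has measure zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:false}}

\begin{proof}
A single arm incurs no quota penalty at stage~1, so
\[
\cL_1[\{R\}]-\cL_1[\{S\}]=\frac{4b}{5}-a+\frac{\eta_1}{100}>0.
\]
Hence no sequential minimizer opens with $\{R\}$.

The strategy that pulls $R$, and then pulls $S$ only if $R$ declines, has payoff $W=a+(1-a)4b/5$. A strategy that opens with $\emptyset$ or $\{S\}$ loses $R$ and earns at most $4b/5$, and
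\[
W-\frac{4b}{5}=a\Big(1-\frac{4b}{5}\Big)\ge0.4\times0.28>0.1.
\]
A strategy that opens with $\{R,S\}$ has no arm left to pull. Even without the second-stage quota penalty, it earns at most $a+4b/5-3(a+b-1)$. This is less than $W$ by
\[
3(a+b-1)-\frac{4ab}{5}\ge0.6-0.36>0.1.\qedhere
\]
\end{proof}

The sequential claim also fails if $\cU_1+\cU_2$ is evaluated along the realized responses rather than averaged over them. With probability $1-a\ge1/2$, arm $R$ prefers the rival. On that event the plan $(\{R\},\{S\})$ has value $a+4b/5$, while a plan with any other opening has value at most $\max\{4b/5,\ a+4b/5-0.6\}$.

\subsection{Proof of Theorem \ref{thm:approx}}\label{sec:pfapprox}

\begin{proof}
Write $N_k=c_k+p_k(\cB_k)$.

\emph{Step 1: the optimal value.}
For $\lambda\in[0,\gamma]$ we have $\gamma(N_K-q)^+\ge\lambda(N_K-q)+(\gamma-\lambda)(c_K-q)^+$. Also $\E N_K=\E\sum_kp_k(\cB_k)$. Dropping the quota penalties before stage $K$, we obtain for every strategy $\sigma$
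\begin{equation}\label{eq:price}
J(\sigma)\le\lambda q+\E_\sigma\sum_k\sum_{j\in\cB_k}(u_j-\lambda)p_{kj}-(\gamma-\lambda)\,\E_\sigma(c_K-q)^+.
\end{equation}
List the arms in decreasing order of utility, and let $G$ be the longest initial segment with $p_1(G)\le q$. Let $\lambda$ be the utility of the next arm, or $0$ if there is none. If there is a next arm, then $q-p_1(G)<1$. Each arm is pulled at most once and $p_{kj}\le p_{1j}$, so \eqref{eq:price} gives
\[
\bar\cU\le\lambda q+\sum_{j\in G}(u_j-\lambda)p_{1j}=\cU_1[G]+\lambda\big(q-p_1(G)\big)\le\cU_1[G]+\gamma.
\]

\emph{Step 2: over-enrollment.}
Now let $\sigma$ be a sequential minimizer. At every stage,
\begin{equation}\label{eq:over}
p_k(\cB_k)=0\qquad\text{or}\qquad N_k<q+1.
\end{equation}
Otherwise, removing an arm with $p_{kj}>0$ would lower the loss by at least $(\gamma-u_j)p_{kj}>0$. For $k<K$, put $\xi_k=c_{k+1}-N_k$. By \eqref{eq:over}, almost surely $c_{k+1}\le\max\{c_k,\ q+1+\xi_k\}$. Since $c_1=0$,
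\[
(c_K-q)^+\le1+\Big(\sum_{k<K}\xi_k^2\Big)^{1/2}.
\]
Let $z=\E(c_K-q)^+$. Conditional independence gives $\E\xi_k^2\le\E p_k(\cB_k)$, so $\E\sum_{k<K}\xi_k^2\le\E c_K\le q+z$. By Jensen's inequality, $z\le1+\sqrt{q+z}$. Solving this inequality and using $q\ge1$,
\[
z\le\tfrac32+\sqrt{q+\tfrac54}\le3\sqrt q.
\]

\emph{Step 3: the payoff of $\sigma$.}
By \eqref{eq:L}, $\cU_k\ge-\cL_k$. Comparing $\cB_1$ with $G$, and $\cB_k$ with $\emptyset$ for $k\ge2$, we get
\[
\cU_1[\cB_1]\ge-\cL_1[G]\ge\cU_1[G]-n\eta_1,\qquad
\cU_k[\cB_k]\ge-\cL_k[\emptyset]\ge-\gamma(c_K-q)^+.
\]
Therefore $\bar\cU-J(\sigma)\le\gamma+n\eta_1+(K-1)\gamma z\le n\eta_1+3K\gamma\sqrt q$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sqrt}}

\begin{proof}
We first bound $\bar\cU$ from below. Pull all the reach arms, of which $X\sim\mathrm{Bin}(q,a)$ accept, and then pull $\min\{q,\lfloor(q-X)/b\rfloor\}$ safe arms. No quota penalty is incurred in \eqref{eq:U}. Since $a+b\ge6/5$,
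\[
p_2(\cB_2)\ge\min\{qb,\ q-X-1\}\ge q-X-1-(qa-X-q/5)^+.
\]
The inequality $(y-w)^+\le y^2/(4w)$ for $w>0$ gives $\E(qa-X-q/5)^+\le5\operatorname{Var}(X)/(4q)<1$. Hence
\[
\bar\cU\ge qa+\tfrac45(q-qa-2)\ge\frac{4q}{5}+\frac{aq}{5}-2.
\]
Suppose that the sequential minimizer $\sigma$ pulls $x$ reach arms. By \eqref{eq:price} with $\lambda=4/5$,
\begin{equation}\label{eq:regret}
\bar\cU-J(\sigma)\ge\frac a5(q-x)+\frac{11}{5}\,\E_\sigma(c_2-q)^+-2.
\end{equation}
If $x\le3q/4$, the right side is at least $q/50-2$.

Now let $x>3q/4$ and $q\ge11$. Removing a reach arm cannot lower the loss, so $\eta_1/20\le a<b$. Some safe arm is not pulled at stage~1, since otherwise $N_1>0.3q+0.8q\ge q+1$, contrary to \eqref{eq:over}. If $N_1\le q-1$, adding that arm would lower the loss. Thus $N_1>q-1$.

The variable $\xi=c_2-N_1$ is a sum of independent centered Bernoulli variables with parameters at most $0.9$. Its variance satisfies $\tau^2\ge N_1/10\ge(q-1)/10\ge1$, and $\E\xi^4\le3\tau^4+\tau^2\le4\tau^4$. H\"older's inequality $\tau^2\le(\E|\xi|)^{2/3}(\E\xi^4)^{1/3}$ gives $\E|\xi|\ge\tau/2$. Since $\E\xi=0$,
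\[
\E(c_2-q)^+\ge\E\xi^+-1\ge\tau/4-1.
\]
The right side of \eqref{eq:regret} is then at least $\frac{11}{20}\sqrt{(q-1)/10}-\frac{21}{5}$. In both cases the bound exceeds $\sqrt q/10$ for large $q$, uniformly in $s$ and $\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:linear}}

\begin{proof}
No first-stage set incurs a quota penalty, because $q(a+b)/5<q$. So $\cL_1$ is additive. A reach arm contributes $\frac15(\eta_1/20-a)$, and a safe arm contributes $\frac4{25}(\eta_1/20-b)$. As $a<b$, a minimizer that contains a reach arm contains all the safe arms. In that case nothing can be pulled at stage~2, and $J(\sigma)\le q(a+4b/5)/5\le4bq/5$. If no reach arm is pulled, then again $J(\sigma)\le4bq/5$.

Consider instead the non-adaptive plan that pulls all the reach arms and then all the safe arms. With $X\sim\mathrm{Bin}(q,a/5)$, its payoff is
\[
\frac{aq}{5}+\frac{4bq}{5}-3\,\E(X+qb-q)^+.
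\]
Since $q-qb\ge q/10\ge\E X$, the subtracted term is at most $3\sqrt{\operatorname{Var}(X)}\le3\sqrt{q/10}\le\sqrt q$. The claim follows from $aq/5\ge2q/25$.
\end{proof}

\end{document}
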